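\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}

\title{Limits of the Forest Matrix Theorem for Digraphs with Matrix Signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forest sampling on signed digraphs rests on the fact that $\det(I+L)$ is a sum of nonnegative weights of spanning subgraphs. We study how far this fact extends when the signs $\pm1$ are replaced by a group $\Gamma$ of unitary $r\times r$ matrices. The weights are uniquely determined. We construct digraphs on which nonnegativity fails unless $\Gamma$ is finite, has real traces, and satisfies $r\ge\pi/\theta$ for every eigenvalue $e^{i\theta}$ with $0<\theta\le\pi$. This bound is attained in every dimension. For real groups with $r\le3$, and for real groups whose reflections have no common nonzero fixed vector, we find the exact limit: the weights are always nonnegative if and only if $\Gamma$ permutes the factors and vertices of a product of simplices. Nonnegativity for simplices is a recent theorem of Ju, Ni, Wang and Xiao on graph covers, and we show that it extends beyond covers. It holds for quaternion signs. It also holds for every finite group with real traces once enough copies of its reduced regular representation are appended, and the number of copies does not depend on the graph.
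\end{abstract}

\section{Introduction}

The forest matrix $Q=(I+L)^{-1}$ maps internal opinions to equilibrium opinions in the Friedkin--Johnsen model. On an unsigned digraph its entries are ratios of forest counts~\cite{CS}, so they can be estimated with Wilson's algorithm~\cite{Wi}. Sun and Zhang~\cite{SZ} carried this approach over to signed digraphs. Their signed forest matrix theorem gives a generalized forest with $n^-$ negative cycles the weight $2^{n^-}$. These weights are nonnegative although the edges have both signs, and the error analysis of their estimators depends on this.

A sign is the simplest transformation that an edge can apply to an opinion. When opinions are vectors, an edge may reverse one topic, relabel the alternatives, or rotate the opinion as in angular synchronization. Forest sampling has been developed for rotations on undirected graphs~\cite{FB,JABT}. In this paper, we ask which transformations can take the place of $\pm1$ on directed graphs. We call a group of matrices \emph{forest-positive} if its forest weights are nonnegative on all digraphs. Our contributions are the following.

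(i) We show what this property decides. If it holds and the group fixes no nonzero vector, every block of $Q$ is a weighted average of uniformly bounded matrices attached to subgraphs. If it fails, estimating $\det(I+L)$ by reweighting sampled subgraphs has exponential relative variance in the worst case, for every sampling distribution (Theorem~\ref{th-dich}).

(ii) We construct counterexamples from a single matrix and its inverse. They show that a forest-positive group is finite and has real traces. They also give two tight lower bounds on the dimension: $r\ge\pi/\theta$ for an eigenvalue of angle $\theta\in(0,\pi]$, and $r\ge p-1$ for an element of prime order $p$ (Corollary~\ref{co-lower}).

(iii) We classify the forest-positive groups among real groups with $r\le3$, real groups whose reflections have no common nonzero fixed vector, and complex groups with $r\le2$ (Theorem~\ref{th-class}). For example, planar rotations of order $k$ are allowed exactly when $k\le4$. An irreducible real reflection group is allowed exactly when it has type $A$, $B$ or $D$.

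(iv) We determine which obstructions survive padding. A finite group becomes forest-positive after appending sufficiently many copies of its reduced regular representation if and only if its traces are real (Theorem~\ref{th-pad}). This yields forest theorems for groups with irrational traces, which cannot come from graph covers.

\section{Related Work}

Determinant expansions for scalar edge labels go back to Chaiken~\cite{Ch}, Zaslavsky~\cite{Za} and Forman~\cite{Fo}. In the directed version, a cycle whose labels multiply to $\lambda$ contributes the factor $1-\lambda$. Kenyon~\cite{Ke} and Kassel and L\'evy~\cite{KL} treat noncommuting labels. On undirected graphs, the Cauchy--Binet formula gives nonnegative weights for all unitary labels. The obstructions in this paper therefore come from direction.

The closest work concerns graph covers. Chepuri et al.~\cite{CDH} expressed the ratio of the arborescence polynomials of a $k$-fold cover and its base as a determinant. In our terms, the signs are permutations acting on the zero-sum vectors of $\R^k$, and $k=2$ is the signed case. Ju, Ni, Wang and Xiao~\cite{JNWX} recently proved Pylyavskyy's conjecture that this ratio has nonnegative coefficients. Their proof contracts loops and eliminates vertices. Proposition~\ref{pr-pos}(a) follows from their theorem, and we include a short proof by their two reductions only for completeness. Our Lemma~\ref{le-splice} is a form of vertex elimination that also handles loops, which is needed for groups whose loops cannot be contracted.

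Multiplying a polynomial by a high power of another to make its coefficients nonnegative is an idea of P\'olya~\cite{Po}, developed by Handelman~\cite{Ha}. In such results the exponent depends on the polynomial. We use this idea at a single node. Loop erasure, as in~\cite{Wi}, then gives one exponent for all graphs.

\section{Preliminaries}

Let $\Gamma$ be a subgroup of the unitary group $U(r)$. We call it real if it lies in the orthogonal group $O(r)$. A \emph{$\Gamma$-signed digraph} has $n$ nodes, no loops or parallel edges, and a sign $g_e\in\Gamma$ on each edge $e$. Its Laplacian acts on vectors $z_v\in\mathbb C^r$ by $(Lz)_v=\sum_{e=(v,u)}(z_v-g_ez_u)$. The matrix $I+L$ is strictly block diagonally dominant, so $Q=(I+L)^{-1}$ exists. We write $Q_{ij}$ for its $r\times r$ blocks.

We also use multigraphs, in which loops and parallel edges are allowed. Give each edge a variable $x_e$ and each node a variable $\kappa_v$, and define
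\[
(Mz)_v=\kappa_vz_v+\sum_{e=(v,u)}x_e(z_v-g_ez_u),\qquad Z=\det M .
\]
Setting all variables to $1$ gives $M=I+L$. The polynomial $Z$ is homogeneous of degree $r$ in the variables of each node, namely $\kappa_v$ and those of the edges leaving $v$. We write $f\succeq0$ if all coefficients of $f$ are real and nonnegative, and $\supp f$ for the set of its exponent vectors.

Let $\R^k_0=\{z\in\R^k:\sum_a z_a=0\}$. We call $\Gamma$ \emph{simplicial} if it is conjugate in $GL_r(\mathbb C)$ to a group that acts on a sum $\R^{k_1}_0\oplus\dots\oplus\R^{k_t}_0$ by permuting summands of equal dimension and permuting the coordinates within summands. Such a group permutes the factors and vertices of a product of simplices. When every $k_s$ equals $2$, these are the groups of signed permutation matrices. Simplicial groups have integer traces.

\section{Forest Matrix Theorem for Matrix Signs}

\subsection{Forest Weights}

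We look for a formula $\det(I+L)=\sum_\phi w(\phi)$, valid on all $\Gamma$-signed digraphs, in which $\phi$ ranges over spanning subgraphs and $w(\phi)$ depends only on $\phi$ and its signs. M\"obius inversion leaves exactly one choice:
\[
w(\phi)=\sum_{F\subseteq E_\phi}(-1)^{|E_\phi\setminus F|}\det(I+L_F).
\]
Here $L_F$ is the Laplacian of the subgraph with edge set $F$. Equivalently, $w(\phi)$ is the sum of the coefficients of those monomials of $Z$ whose edge variables are exactly those of $\phi$. It vanishes if some out-degree exceeds $r$. Define $W_{ij}(\phi)$ in the same way from the $(i,j)$ block of the adjugate. Then
\begin{equation}\label{eq-Q}
Q_{ij}=\frac{\sum_\phi W_{ij}(\phi)}{\sum_\phi w(\phi)} .
\end{equation}
For $\Gamma=\{\pm1\}$, the theorem of~\cite{SZ} evaluates the nonzero weights as $2^{n^-(\phi)}$.

\begin{definition}
The group $\Gamma$ is \emph{forest-positive} if $w(\phi)$ is real and nonnegative for every $\Gamma$-signed digraph $\phi$.
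\end{definition}

As an example with $r=2$, let $\phi$ be the complete digraph on three nodes. Put the rotation by $\theta$ on $(1,2)$, its inverse on $(2,1)$, and the identity elsewhere. Let $X$ and $Y$ be the products of the variables along the two directed triangles. All $2$-cycles have trivial sign. Hence the scalar expansion~\cite{Fo}, applied to both eigenvalues, gives $Z=|X(1-e^{i\theta})+Y(1-e^{-i\theta})|^2$ at $\kappa=0$. The coefficient of $XY$ is
\[
w(\phi)=-4\cos\theta\,(1-\cos\theta),
\]
which is negative for $0<\theta<\pi/2$.

To work with single coefficients, we use \emph{slot graphs}. These are multigraphs without the variables $\kappa_v$ in which each node has exactly $r$ slots. A slot $e$ of $v$ is either an edge leaving $v$ or a \emph{stub}, which contributes $x_ez_v$ to $(Mz)_v$. For a slot graph $H$, let $\Phi(H)$ be the coefficient in $Z$ of the product of all slot variables. The empty graph has $\Phi=1$.

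\begin{lemma}\label{le-equiv}
The following are equivalent: (a) $\Gamma$ is forest-positive; (b) $\Phi(H)\ge0$ for every $\Gamma$-signed slot graph $H$; (c) $Z\succeq0$ for every $\Gamma$-signed multigraph.
\end{lemma}

\subsection{Consequences for Sampling}

The next theorem explains the role of forest positivity in the approach of~\cite{SZ}.

\begin{theorem}\label{th-dich}
(a) If $\Gamma$ is forest-positive and fixes no nonzero vector, then $\|W_{ij}(\phi)\|\le2r^2w(\phi)$ in operator norm, for all $\phi,i,j$.

(b) If $\Gamma$ is not forest-positive, there is $c>1$ and, for infinitely many $n$, an $n$-node $\Gamma$-signed digraph with the following property. Let $p$ be any distribution on its spanning subgraphs that is positive wherever $w\ne0$. Then the average of $w(\phi)/p(\phi)$ over $l$ independent samples has variance at least $(c^n-1)|\det(I+L)|^2/l$.
\end{theorem}

In case (a), equation~\eqref{eq-Q} makes $Q_{ij}$ the mean of a random matrix of norm at most $2r^2$. Part (b) concerns the reweighting estimator of the denominator in~\eqref{eq-Q}. It is not a lower bound for arbitrary algorithms.

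\section{Lower Bounds}

In this section, we extend the triangle example to all dimensions. For a unitary map $g$, let
\[
p_g(x)=\prod_{\lambda\ne1}(x-\lambda),
\]
where $\lambda$ ranges over the eigenvalues other than $1$, with multiplicity. We call $g$ \emph{admissible} if $p_g\succeq0$.

\begin{theorem}\label{th-test}
Every element of a forest-positive group $\Gamma$ is admissible. More generally, let $Y$ be the space fixed by a finite subgroup $K$ of $\Gamma$. If $g\in\Gamma$ preserves $Y$, then $g|_Y$ is admissible.
\end{theorem}

\begin{corollary}\label{co-lower}
A forest-positive group $\Gamma\le U(r)$ is finite and has real traces. If some element has an eigenvalue $e^{i\theta}$ with $0<\theta\le\pi$, then $r\ge\pi/\theta$. If some element has prime order $p$, then $r\ge p-1$.
\end{corollary}

Both bounds are tight by Proposition~\ref{pr-pos} below. A cyclic shift of $r$ coordinates with one negative sign has the eigenvalue $e^{i\pi/r}$, and a cyclic shift on $\R^p_0$ has order $p$. Thus a rotation of even order $k$ needs at least $k/2$ coordinates per node, whatever auxiliary coordinates are used. An ordinary signed digraph on $nk/2$ nodes attains this minimum.

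\section{Classification of Forest-Positive Groups}

\subsection{Eliminating a Node}

In this subsection, we also allow each node $v$ of a slot graph to carry its own space of dimension $r_v$, with $r_v$ slots and arbitrary linear maps as signs. For a sequence $C$ of consecutive edges, $g_C$ denotes the product of their signs in order.

There are at most $\sum_v r_v$ edges, so some node $u$ has at most $r_u$ incoming edges, loops included. Add dummy incoming edges until it has exactly $r_u$. A \emph{transition} $\tau$ is a bijection from these edges to the slots of $u$. It arranges some loops into cycles. It also leads each incoming edge that is not a loop through a possibly empty chain of loops to a slot that is not a loop.

Form $H_\tau$ by deleting $u$ and splicing each genuine incoming edge with its chain and final slot, multiplying the signs. The spliced slot is a stub if the final slot is a stub. Chains that begin with dummy edges are discarded, together with their final slots.

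\begin{lemma}\label{le-splice}
We have $\Phi(H)=\sum_\tau\Phi(H_\tau)\prod_C(1-\tr g_C)$, where $C$ ranges over the cycles of loops formed by $\tau$.
\end{lemma}

Return to a fixed group $\Gamma\le U(r)$. Consider $\ell\le r$ labelled loops with signs $g_1,\dots,g_\ell\ne I$, and put $m=r-\ell$. For $h\in\Gamma^m$, define
\begin{equation}\label{eq-mu}
\mu(h)=\sum\ \prod_{\text{cycles }C}(1-\tr g_C).
\end{equation}
The sum is over all arrangements of the loops into cycles and $m$ numbered chains, possibly empty, whose products are $h_1,\dots,h_m$.

\begin{lemma}\label{le-crit}
If $\mu(h)\ge0$ for all such loops and all $h$, then $\Gamma$ is forest-positive.
\end{lemma}

\begin{proposition}\label{pr-pos}
The following groups are forest-positive: (a) every simplicial group~\cite{JNWX}; (b) the quaternion group $Q_8=\{\pm1,\pm\mathbf i,\pm\mathbf j,\pm\mathbf k\}\subset SU(2)$.
\end{proposition}

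The group $Q_8$ is not simplicial, since it is not conjugate to a group of real $2\times2$ matrices.

\subsection{Low Dimensions and Reflection Groups}

For the following classes, the obstruction of Theorem~\ref{th-test} matches Proposition~\ref{pr-pos} exactly.

\begin{theorem}\label{th-class}
(a) Let $\Gamma\le O(r)$. Suppose that $r\le3$, or that the reflections in $\Gamma$ have no common nonzero fixed vector. Then $\Gamma$ is forest-positive if and only if it is simplicial.

(b) Let $\Gamma\le U(r)$ with $r\le2$. Then $\Gamma$ is forest-positive if and only if it is simplicial or conjugate to $Q_8$.
\end{theorem}

The reflection groups of types $A$, $B$ and $D$ are simplicial. The proof excludes $E_6$, $E_7$, $E_8$, $F_4$, $H_3$, $H_4$ and the symmetry groups of regular polygons with at least five sides. It also shows that negation and relabelling are rarely compatible. Each of $\{\pm I\}$ and $S_k$ is forest-positive on $\R^k_0$ for $k\ge2$, but the group they generate is forest-positive only for $k=2$ and $k=4$.

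\section{Padding with Auxiliary Coordinates}

Let $\Gamma$ be finite of order $k$. Its reduced regular representation $\sigma$ is the regular permutation representation restricted to $\R^k_0$. Define
\[
\Gamma^{[N]}=\{g\oplus\sigma(g)^{\oplus N}:g\in\Gamma\}.
\]
The one-node polynomials of $\Gamma$ and of $\sigma$ are
\[
f=\det\Bigl(\kappa I+\sum_{g\ne I}x_g(I-g)\Bigr),\qquad
R=\det\Bigl(\kappa I+\sum_{g\ne I}x_g(I-\sigma(g))\Bigr).
\]
The first lemma below repairs the coefficients at one node. The second passes from one node to all graphs.

\begin{lemma}\label{le-one}
If the finite group $\Gamma$ has real traces, then $fR^{N_0}\succeq0$ for some $N_0$.
\end{lemma}

\begin{lemma}\label{le-all}
If $\Gamma\le U(b)$ is finite and $f\succeq0$, then $\Gamma^{[b]}$ is forest-positive.
\end{lemma}

\begin{theorem}\label{th-pad}
Let $\Gamma$ be a finite unitary group. If all its traces are real, then $\Gamma^{[N]}$ is forest-positive for all sufficiently large $N$. Otherwise $\Gamma^{[N]}$ is forest-positive for no $N$.
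\end{theorem}

In terms of polynomials, real traces give a single exponent $N$ such that $Z\cdot Z_\sigma^N\succeq0$ on every $\Gamma$-signed multigraph. Here $Z_\sigma$ is the determinant formed with the signs $\sigma(g_e)$.

For example, let $\Gamma$ be generated by the planar rotation of order $5$. For large $N$, the real group $\Gamma^{[N]}$ is forest-positive. It is not simplicial, because the trace $2\cos(2\pi/5)-N$ is irrational. Hence the hypothesis of Theorem~\ref{th-class}(a) cannot be dropped.

\section{Conclusions}

We studied which matrix signs admit the nonnegative forest expansion used in~\cite{SZ}. We proved tight lower bounds on the dimension, and found the exact limit in low dimensions and for groups with enough reflections. We also showed that, for finite groups, only non-real traces remain an obstruction after padding.

Three questions remain open. We do not classify all forest-positive groups without padding. We give no explicit bound on $N$ in Theorem~\ref{th-pad}. Finally, our results concern the weights, and we give no efficient sampler for the new distributions.

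\begin{thebibliography}{99}
\bibitem{Bo} N. Bourbaki. \emph{Lie Groups and Lie Algebras, Chapters 4--6}. Springer, 2002.
\bibitem{Ch} S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. \emph{SIAM J. Algebraic Discrete Methods} 3:319--329, 1982.
\bibitem{CS} P. Chebotarev and E. Shamis. The matrix-forest theorem and measuring relations in small social groups. \emph{Autom. Remote Control} 58, 1997.
\bibitem{CDH} S. Chepuri, CJ Dowd, A. Hardt, G. Michel, S. W. Zhang and V. Zhang. Arborescences of covering graphs. \emph{Algebraic Combinatorics} 5:319--346, 2022.
\bibitem{FB} M. Fanuel and R. Bardenet. Sparsification of the regularized magnetic Laplacian with multi-type spanning forests. arXiv:2208.14797.
\bibitem{Fo} R. Forman. Determinants of Laplacians on graphs. \emph{Topology} 32:35--46, 1993.
\bibitem{GMS} D. Geiger, C. Meek and B. Sturmfels. On the toric algebra of graphical models. \emph{Ann. Statist.} 34:1463--1492, 2006.
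\bibitem{Ha} D. Handelman. Positive polynomials and product type actions of compact groups. \emph{Mem. Amer. Math. Soc.} 320, 1985.
\bibitem{JABT} H. Jaquard, P.-O. Amblard, S. Barthelm\'e and N. Tremblay. Random multi-type spanning forests for synchronization on sparse graphs. arXiv:2403.19300.
\bibitem{JNWX} M. Ju, J. Ni, K. Wang and Y. Xiao. Coefficient positivity for arborescence ratios of covering digraphs. arXiv:2610.31980, 2026.
\bibitem{KL} A. Kassel and T. L\'evy. A colourful path to matrix-tree theorems. arXiv:1903.02491.
\bibitem{Ke} R. Kenyon. Spanning forests and the vector bundle Laplacian. \emph{Ann. Probab.} 39, 2011.
\bibitem{Po} G. P\'olya. \"Uber positive Darstellung von Polynomen. \emph{Vierteljschr. Naturforsch. Ges. Z\"urich} 73:141--145, 1928.
\bibitem{SZ} H. Sun and Z. Zhang. Fast estimation for forest matrix of signed graphs. \emph{ICML}, 2026. arXiv:2606.26608.
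\bibitem{Wi} D. B. Wilson. Generating random spanning trees more quickly than the cover time. \emph{STOC}, 296--303, 1996.
\bibitem{Za} T. Zaslavsky. Signed graphs. \emph{Discrete Appl. Math.} 4:47--74, 1982.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{le-equiv}}

\begin{proof}
Statement (c) implies (a), since each weight is a sum of coefficients.

To see that (b) implies (c), take a monomial $\prod_y y^{\alpha_y}$ of degree $r$ at each node. Replace each variable $y$ by a sum of $\alpha_y$ new variables, which represent parallel edges or stubs. For the resulting slot graph, $\Phi$ is $\prod_y\alpha_y!$ times the coefficient of the monomial.

To see that (a) implies (b), we turn a slot graph $H$ into a digraph $\phi$. Replace each stub by an edge to a new node of out-degree zero. Replace each edge $e=(v,u)$ by new nodes $a_1,\dots,a_r$ and the following edges: $(v,a_1)$ with sign $g_e$, all $(a_s,a_t)$ with $s\ne t$, and all $(a_s,u)$. Every sign not specified is $I$. The result has no loops or parallel edges, and all its out-degrees are $0$ or $r$. By homogeneity, $w(\phi)$ is the coefficient of the product of all edge variables, with $\kappa=1$ at nodes of out-degree zero and $\kappa=0$ elsewhere.

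The diagonal block of $M$ on $a_1,\dots,a_r$ is $L_e\otimes I$, where $\det L_e$ enumerates the spanning trees of this gadget directed to $u$. The equations $(Mz)_{a_s}=0$ are solved by $z_{a_s}=z_u$. Taking the Schur complement therefore restores the edge $e$, and $Z_\phi=Z_H\prod_e(\det L_e)^r$.

The gadget splits into $r$ such trees. The $s$-th consists of $(a_s,u)$ and all $(a_t,a_s)$. Thus the product of the gadget's variables has a positive coefficient in $(\det L_e)^r$. Hence $w(\phi)$ is a positive multiple of $\Phi(H)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-dich}}

\begin{proof}
(a) The group is finite by Corollary~\ref{co-lower}, whose proof does not use this theorem. Let $B$ be the adjugate of $M$. Add an edge $(j,i)$ with sign $h\in\Gamma$ and variable $t$. By Jacobi's formula and Lemma~\ref{le-equiv}, the coefficient of $t$ in the new determinant satisfies
\[
\tr B_{jj}-\tr(B_{ij}h)=\partial Z/\partial\kappa_j-\tr(B_{ij}h)\succeq0 .
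\]
The degree of $Z$ in $\kappa_j$ is at most $r$. Hence $\psi(h)=\tr(W_{ij}(\phi)h)$ is real and at most $rw(\phi)$. Since $\Gamma$ fixes no nonzero vector, $\psi$ has mean zero over $\Gamma$. It follows that $\mathbb E_h|\psi(h)|\le2rw(\phi)$.

For positive values of the variables, the Neumann series shows that the blocks of $M^{-1}$ lie in the linear span of $\Gamma$. So do the coefficients of $B_{ij}$, and hence $W_{ij}(\phi)$. Let $\pi$ be an irreducible constituent of $\Gamma$, of dimension $d_\pi$ and multiplicity $m_\pi$. By Schur orthogonality, $W_{ij}(\phi)$ acts on each copy of $\pi$ as $(d_\pi/m_\pi)\,\mathbb E_h[\psi(h)\pi(h)^{-1}]$. This matrix has norm at most $2r^2w(\phi)$.

(b) Take a digraph on $n_0$ nodes whose weight is not in $[0,\infty)$. Its edgeless subgraph has weight $1$, so the ratio $\eta=\sum_\phi|w(\phi)|/|\sum_\phi w(\phi)|$ exceeds $1$. Weights multiply over disjoint unions, so $n/n_0$ disjoint copies have ratio $\eta^{n/n_0}$. By the Cauchy--Schwarz inequality, $\mathbb E|w/p|^2\ge(\sum_\phi|w(\phi)|)^2$. The claim follows with $c=\eta^{2/n_0}$.
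\end{proof}

\subsection{Proof of Theorem~\ref{th-test}}

\begin{proof}
Take one node with a loop of sign $g$ and variable $x$, a loop of sign $g^{-1}$ and variable $y$, and one loop for each element of $K$, all with variable $t$. Let $P$ be the orthogonal projection onto $Y$. Then
\[
M=\kappa I+x(I-g)+y(I-g^{-1})+t|K|(I-P),
\]
and $\det M\succeq0$ by Lemma~\ref{le-equiv}.

The matrix $M$ preserves $Y$ and $Y^\perp$. Let $s$ be the multiplicity of the eigenvalue $1$ of $g|_Y$. The coefficient of $t^{r-\dim Y}\kappa^s$ in $\det M$ is a positive multiple of
\[
\prod_{\lambda\ne1}\bigl(x(1-\lambda)+y(1-\bar\lambda)\bigr)=\prod_{\lambda\ne1}(1-\bar\lambda)\prod_{\lambda\ne1}(y-\lambda x),
\]
where $\lambda$ ranges over eigenvalues of $g|_Y$. The first product on the right is nonzero and is the leading coefficient in $y$, so it is positive. Setting $x=1$ gives $p_{g|_Y}\succeq0$. The first assertion is the case $K=\{I\}$.
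\end{proof}

\subsection{Proof of Corollary~\ref{co-lower}}

\begin{proof}
Each $p_g$ is real, so traces are real and eigenvalues come in conjugate pairs. Suppose that $e^{i\theta}$ is a root of $p_g(x)=\sum_jc_jx^j$ with $0<r\theta<\pi$. Then $\operatorname{Im}p_g(e^{i\theta})=\sum_jc_j\sin(j\theta)>0$, a contradiction. By compactness, an infinite subgroup of $U(r)$ has elements $g\ne I$ arbitrarily close to $I$. These would violate the bound just proved, so $\Gamma$ is finite.

Let $g$ have prime order $p$, and put $s_t=\sum_{\lambda\ne1}\lambda^t$, summing over its eigenvalues. For $1\le t<p$, the number $-s_t$ is a coefficient of $p_{g^t}$, so $s_t\le0$. Also $\sum_{t=0}^{p-1}s_t=0$ and $s_0>0$. For $1\le j<p$, the multiplicity of $e^{2\pi ij/p}$ is therefore
\[
\frac1p\sum_{t=0}^{p-1}s_te^{-2\pi ijt/p}=\frac1p\sum_{t=1}^{p-1}(-s_t)\Bigl(1-\cos\frac{2\pi jt}p\Bigr)>0 .
\]
Thus $r\ge p-1$.
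\end{proof}

\subsection{Proof of Lemmas~\ref{le-splice} and~\ref{le-crit}}

\begin{proof}
Write $M=D-A$, where $D$ acts at $v$ as the sum $D_v$ of the slot variables of $v$. A \emph{circuit} is a closed walk with distinct edges, taken up to rotation. Modulo the squares of the variables,
\begin{equation}\label{eq-exp}
\det(I-A)=\exp\Bigl(-\sum_{j\ge1}\frac{\tr A^j}{j}\Bigr)=\prod_{\text{circuits }C}\Bigl(1-\tr g_C\prod_{e\in C}x_e\Bigr).
\end{equation}
We obtain $Z=\det D\cdot\det(I-D^{-1}A)$ from $\det(I-A)$ by multiplying each monomial by $\prod_vD_v^{r_v-k_v}$, where $k_v$ is its degree at $v$. Therefore
\[
\Phi(H)=\sum_{\mathcal K}\ \prod_{C\in\mathcal K}(-\tr g_C)\prod_v(r_v-k_v)! ,
\]
where $\mathcal K$ ranges over sets of edge-disjoint circuits and uses $k_v$ slots of $v$.

At $u$, the set $\mathcal K$ matches $k_u$ incoming edges to slots. The factor $(r_u-k_u)!$ counts the transitions that extend this matching. We may thus sum first over $\tau$ and then over the sets $\mathcal K$ that follow $\tau$ at $u$. A circuit that follows $\tau$ is either one of its cycles of loops or a circuit of $H_\tau$. Each cycle of loops can be included or omitted independently, which gives the factor $1-\tr g_C$. The remaining sum is $\Phi(H_\tau)$. This proves Lemma~\ref{le-splice}.

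For Lemma~\ref{le-crit}, we prove $\Phi(H)\ge0$ by induction on the number of nodes. If a loop has sign $I$, its variable does not occur in $M$, so $\Phi(H)=0$. Otherwise apply Lemma~\ref{le-splice}. The graph $H_\tau$ depends only on the chain products $h$ and on the matching of the $m$ chains to their final slots. Grouping transitions by these data writes $\Phi(H)$ as a sum of terms $\mu(h)\Phi(H')$, where $H'$ has fewer nodes. Lemma~\ref{le-equiv} completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{pr-pos}}

\begin{proof}
(a) Consider slot graphs in which $v$ carries $\R^{k_v}_0$ and each edge $(v,u)$ carries the map $e_a\mapsto e_{\rho(a)}$ induced by some function $\rho:[k_u]\to[k_v]$. We prove $\Phi\ge0$ by induction on $\sum_vk_v$. If there are no loops, Lemma~\ref{le-splice} reduces to smaller graphs of the same kind.

Otherwise let $e$ be a loop at $v$, with function $\rho$. Then $I-g_e=\sum_{a:\rho(a)\ne a}(I-\Pi_a)$, where $\Pi_a$ is induced by moving $a$ to $\rho(a)$ and fixing all other points. Since $\Phi$ is linear in $I-g_e$, it suffices to treat one summand.

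The map $I-\Pi_a$ is a projection of rank one with kernel $\{z_a=0\}$. The coefficient of $x_e$ is therefore the determinant obtained by deleting $e$, restricting the columns of $v$ to this kernel, and applying $\Pi_a$ to the rows of $v$. This is the determinant of a slot graph of the same kind, with $[k_v]$ replaced by $[k_v]\setminus\{a\}$. The induction is complete.

As in Lemma~\ref{le-equiv}, it follows that $Z\succeq0$ for all multigraphs of this kind. For a simplicial group, split each node into one node per summand. Its determinant then arises from such a $Z$ by identifying variables.

(b) Every $g\ne I$ in $Q_8$ has trace $0$ or $-2$. We apply Lemma~\ref{le-crit}. For $\ell\le1$, every term of~\eqref{eq-mu} is positive. For $\ell=2$,
\[
\mu=(1-\tr g_1)(1-\tr g_2)+1-\tr(g_1g_2)\ge1+1-2=0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th-class}}

\begin{proof}
Sufficiency is Proposition~\ref{pr-pos}. For necessity, $\Gamma$ is finite by Corollary~\ref{co-lower}.

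\emph{Real groups with $r\le3$.} We show that a finite group of admissible elements is simplicial. The case $r=1$ is clear. The rotation by $2\pi/k$, for $k\ge2$, has $p_g=x^2-2\cos(2\pi/k)x+1$. Hence all rotations have order at most $4$. For $r=2$, the group is cyclic or dihedral, so it preserves a triangle or a square.

Let $r=3$. An element of determinant $-1$ has order $2$, $4$, $6$ or $8$, since its square is a rotation. For order $8$, an odd power has $p_g=(x+1)(x^2-\sqrt2x+1)$, which has a negative coefficient. Thus the rotations in $\pm\Gamma$ have orders in $\{1,2,3,4,6\}$. By the classification of finite subgroups of $SO(3)$, either they preserve a cube, or they form a cyclic or dihedral group with a sixfold axis. In the first case $\Gamma$ preserves the cube and is simplicial.

In the second case, let $c$ be a rotation of order $6$ in $\pm\Gamma$. Since $c\notin\Gamma$, we have $-c\in\Gamma$, and $(-c)^3$ is the reflection that reverses the axis. So $\Gamma=\Gamma'\times\{\pm1\}$, where $\Gamma'\le O(2)$ has admissible elements. Both factors are simplicial.

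\emph{Groups with reflections.} We use the classification of finite reflection groups and the tables of their exponents and root system automorphisms~\cite{Bo}. The reflections of $\Gamma$ generate a normal subgroup $\prod_sW_s$, with $W_s$ irreducible on $Y_s$ and $\R^r=\bigoplus_sY_s$. The group $\Gamma$ permutes the spaces $Y_s$. Let $\Gamma_s$ be the group induced on $Y_s$ by its stabilizer. It contains and normalizes $W_s$. Since $Y_s$ is the fixed space of $\prod_{t\ne s}W_t$, all elements of $\Gamma_s$ are admissible by Theorem~\ref{th-test}.

It suffices to prove that each $\Gamma_s$ is simplicial. Indeed, we can choose suitable coordinates on one $Y_s$ in each orbit and transport them by coset representatives. If $\dim Y_s\le3$, the first part applies. Otherwise there are four cases.

\begin{enumerate}
\item Exceptional types cannot occur. The group $H_4$ contains a planar rotation by $2\pi/5$. Coxeter elements of $F_4$ and $E_6$ have $p_g=x^4-x^2+1$ and $p_g=x^6+x^5-x^3+x+1$, respectively. The latter polynomial also occurs in $E_7$ and $E_8$, which contain $E_6$ as a parabolic subgroup.

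\item For $B_d$ with $d\ge4$ and $D_d$ with $d\ge5$, the normalizer in $O(d)$ is the signed permutation group.

\item For $D_4$, the normalizer modulo $W_s$ is $S_3$. The signed permutation group is the preimage of a subgroup of order $2$. Left multiplication by the quaternion $(1+\mathbf i+\mathbf j+\mathbf k)/2$ preserves the root system, and its cube is $-I\in W_s$. It therefore lies in the preimage of the subgroup of order $3$. It is not admissible, as $p_g=(x^2-x+1)^2$. Hence $\Gamma_s/W_s$ has order at most $2$, and $\Gamma_s$ is conjugate to a group of signed permutations.

\item For $A_{k-1}$ with $k\ge5$, the normalizer is $\{\pm I\}\times S_k$ on $\R^k_0$. For odd $k$, the negative of a $k$-cycle has $p_g=(x^k+1)/(x+1)$. For even $k$, the negative of a permutation of cycle type $(3,k-3)$ has $p_g=(x^2-x+1)(x^{k-3}+1)$. In both polynomials the coefficient of $x$ is $-1$. Hence $\Gamma_s=S_k$.
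\end{enumerate}

\emph{Complex groups with $r\le2$.} Traces are real by Corollary~\ref{co-lower}. By the Frobenius--Schur alternative, $\Gamma$ is either conjugate to a real group, which we have treated, or is an irreducible subgroup of $SU(2)$. In the latter case it has even order, so it contains $-I$, the only involution of $SU(2)$. Admissibility bounds all element orders by $4$. Order $3$ is impossible, since multiplying by $-I$ would give order $6$. A nonabelian group of exponent $4$ with a unique involution is $Q_8$.
\end{proof}

\subsection{A Form of P\'olya's Theorem}

The next lemma belongs to Handelman's theory~\cite{Ha}. We derive it from two standard facts.

First, if a real form in variables $t_\alpha$ is positive on the standard simplex, then its product with a large power of $\sum_\alpha t_\alpha$ has nonnegative coefficients~\cite{Po}. Second, consider finitely many monomials $y^\alpha$ of equal positive degree. Every nonnegative vector that satisfies all polynomial relations among them is a limit of vectors $(y^\alpha)_\alpha$ with $y>0$~\cite{GMS}.

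\begin{lemma}\label{le-polya}
Let $P\succeq0$ be a nonzero form of positive degree. Let $q$ be a real polynomial with $\supp q\subseteq\supp P$, and suppose that $q(y)\ge\epsilon P(y)$ for some $\epsilon>0$ and all $y>0$. Then $qP^N\succeq0$ for all large $N$.
\end{lemma}

\begin{proof}
Replace each monomial $y^\alpha$ of $P$ by a variable $t_\alpha$, obtaining linear forms $\hat P$ and $\hat q$. Let $b_1,\dots,b_s$ be homogeneous generators of the ideal of relations among these monomials. On the simplex $\{t\ge0,\ \hat P=1\}$, the second fact gives $\hat q\ge\epsilon$ wherever all $b_i$ vanish. By compactness, $\hat q+c\sum_ib_i^2$ is positive on the whole simplex for large $c$. Homogenize it with powers of $\hat P$ and apply the first fact, after rescaling the variables. Substituting $t_\alpha=y^\alpha$ makes every $b_i$ vanish and gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{le-one}}

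\begin{proof}
Let $\Gamma\le U(d)$. A \emph{label} is an element $g\ne I$ or the root symbol $*$, which belongs to no subgroup. Put $y_g=x_g$ and $y_*=\kappa$. Let $J_g$ be the image of $I-g$, and let $J_*=\mathbb C^d$. Let $\mathcal B$ be the set of exponent vectors $\beta$ for which some basis of $\mathbb C^d$ consists of $\beta_g$ vectors from $J_g$ for each label $g$.

\emph{Step 1: comparing $f$ with a positive polynomial.} Expanding the determinant by columns shows that $\supp f\subseteq\mathcal B$. The Hermitian part of the matrix defining $f$ is
\[
S=\kappa I+\tfrac12\sum_gx_g(I-g)(I-g)^* .
\]
By the Cauchy--Binet formula, $F=\det S$ satisfies $F\succeq0$ and $\supp F=\mathcal B$.

For $y>0$ and any Hermitian $S'$, the matrix $S^{-1/2}S'S^{-1/2}$ has real eigenvalues. Hence $|\det(S+iS')|\ge\det S$, and so $|f(y)|\ge F(y)>0$. A representation with real traces is equivalent to its complex conjugate, so $f$ is real. It is positive for large $\kappa$. By connectedness, $f(y)\ge F(y)$ for all $y>0$.

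\emph{Step 2: an exchange property.} Put $\Delta=\kappa R$, the one-node polynomial of the regular representation. By the unsigned forest theorem, $\Delta$ is the sum of $\prod_{u\in\Gamma}y_{\lambda(u)}$ over all \emph{forests} $\lambda$. These are the labellings of the points of $\Gamma$ for which the arcs $u\to u\lambda(u)$, with $\lambda(u)\ne*$, contain no cycle. We claim that, for large $a$, there is a set $\mathcal C$ of nonnegative exponent vectors with
\begin{equation}\label{eq-sum}
\mathcal B+\mathcal C=\supp\Delta^a .
\end{equation}

Fix a forest and a subgroup $K$. Among the points whose labels are outside $K$, choose $u$ that cannot be reached from any of the others. Every point that leads to $u$ then lies in $uK$. Thus the label of $u$ can be replaced by any label outside $K$ without creating a cycle.

Start with $K_0=\{I\}$. Choose such a point $u_i$ for $K_{i-1}$, and let $g_i$ be its label. If $g_i\ne*$, continue with $K_i=\langle K_{i-1},g_i\rangle$. The subgroups grow strictly, so the process ends with some $g_t=*$. Call $(g_1,\dots,g_t)$ the type of the forest. There are finitely many types. Take $a$ so large that any $a$ forests include $d$ of the same type.

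Consider a monomial of $\Delta^a$, coming from $a$ forests, and select $d$ of them with a common type. Let $d_i=\dim(J_{g_1}+\dots+J_{g_i})$, so that $d_0=0$ and $d_t=d$. Whenever $d_{i-1}<s\le d_i$, erase the label at $u_i$ in the $s$-th selected forest. This erases $d_i-d_{i-1}$ copies of $g_i$. By successive extension of a basis, the erased labels form an element of $\mathcal B$. Let $\gamma$ be the exponent vector of the remaining labels.

Now take any $\beta\in\mathcal B$. For $i<t$, the space $J_{g_1}+\dots+J_{g_i}$ is the orthogonal complement of the fixed space of $K_i$. It contains $J_g$ for every label $g\in K_i$, so at most $d_i$ labels of $\beta$ lie in $K_i$. List the labels of $\beta$ with those in $K_1$ first, then the others in $K_2$, and so on. If $s>d_{i-1}$, the $s$-th label lies outside $K_{i-1}$. It can therefore fill the erased position of the $s$-th forest. This shows that $\beta+\gamma\in\supp\Delta^a$. Taking $\mathcal C$ to be the set of all these vectors $\gamma$ proves~\eqref{eq-sum}.

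\emph{Step 3: applying Lemma~\ref{le-polya}.} Divide each coefficient of $\Delta^a$ equally among the representations of its exponent in~\eqref{eq-sum}. This gives
\[
\Delta^a=\sum_{\beta\in\mathcal B}y^\beta E_\beta,\qquad E_\beta\succeq0,\qquad\supp E_\beta=\mathcal C .
\]
We have $\supp(fE_\beta)\subseteq\supp\Delta^a$. The polynomial $FE_\beta$ has positive coefficients on all of $\supp\Delta^a$. Step 1 therefore gives $fE_\beta\ge FE_\beta\ge\epsilon\Delta^a$ for $y>0$, with some $\epsilon>0$.

By Lemma~\ref{le-polya}, $fE_\beta\Delta^{aN}\succeq0$ for every $\beta$ when $N$ is large. Multiplying by $y^\beta$ and summing yields $f\Delta^{a(N+1)}\succeq0$. Dividing by $\kappa^{a(N+1)}$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{le-all}}

\begin{proof}
Let $k=|\Gamma|$, so that $\Gamma^{[b]}$ has dimension $r=bk$. We verify the condition of Lemma~\ref{le-crit} for loops $g_1,\dots,g_\ell\in\Gamma\setminus\{I\}$ and $m=r-\ell$.

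Work with variables $x_1,\dots,x_\ell$ modulo their squares. Write $x^S=\prod_{a\in S}x_a$, and define a linear functional by $\Lambda(x^S)=(\ell-|S|)!$. For $h\in\Gamma$, let $G_h$ be the sum of $x_{a_1}\cdots x_{a_j}$ over all sequences, possibly empty, with $g_{a_1}\cdots g_{a_j}=h$. Put $\kappa=1-\sum_ax_a$, so that $\sum_hG_h=\kappa^{-1}$.

Let $X=\sum_ax_a(g_a\oplus\sigma(g_a)^{\oplus b})$. Then
\begin{equation}\label{eq-muL}
\mu(h)=\Lambda\bigl(\det(I-X)\,G_{h_1}\cdots G_{h_m}\bigr).
\end{equation}
To check this, expand each factor $1-\tr g_C$ in~\eqref{eq-mu}. By~\eqref{eq-exp}, the cycles that take the term $-\tr g_C$ give the determinant. The chains give the factors $G_{h_i}$. The factorial in $\Lambda$ counts the arrangements of the remaining loops into cycles.

Take $b$ disjoint copies of $\Gamma$. Within each copy, draw an arc $u\to ug_a$ of weight $x_a$ for every $u$ and $a$. For a set $U$ of points, let $T_U$ be the weighted adjacency matrix induced on $U$, and let $\Delta_U=\det(I-T_U)$. We claim that, for all $h_1,\dots,h_j\in\Gamma$,
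\begin{equation}\label{eq-claim}
\Lambda\bigl(x^S\Delta_U\,G_{h_1}\cdots G_{h_j}\bigr)\ge0\qquad\text{whenever}\qquad|S|+|U|-j=\ell .
\end{equation}

We use induction on $|U|$. If $U$ is empty, all coefficients inside $\Lambda$ are nonnegative. If $j=0$, then $|U|=\ell-|S|$. Expand $\Delta_U$ over families of vertex-disjoint cycles, with sign $-1$ for each cycle. A family survives only if its arcs use distinct indices outside $S$. The functional $\Lambda$ then counts the bijections $a:U\to[\ell]\setminus S$ that extend it. By inclusion--exclusion, $\Lambda(x^S\Delta_U)$ is the number of bijections whose arcs $u\to ug_{a(u)}$ form no cycle. It is thus nonnegative.

Otherwise choose $u\in U$. The series $G_{h_1}$ enumerates the walks from $u$ to $uh_1$ in its copy. Split each walk at its first step out of $U$, if there is one. For the part inside $U$, we use the loop-erasure identity
\[
\Delta_U\,\bigl((I-T_U)^{-1}\bigr)_{uv}=\sum_{\gamma:u\to v}x^\gamma\,\Delta_{U\setminus\gamma}.
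\]
Here $\gamma$ ranges over paths in $U$ with distinct vertices, and $x^\gamma$ is the product of the arc weights. This identity is the expansion of a cofactor over permutations. Writing $g_\gamma$ for the product of the group elements along $\gamma$, we obtain
\[
\Delta_UG_{h_1}=\sum_{\gamma}x^\gamma\Delta_{U\setminus\gamma}\Bigl(\mathbb I_{\{g_\gamma=h_1\}}+\sum_{a:\ ug_\gamma g_a\notin U}x_a\,G_{(g_\gamma g_a)^{-1}h_1}\Bigr),
\]
where $\gamma$ starts at $u$ and may have length zero.

A path with $e$ arcs removes $e+1$ points from $U$. In the first term, the monomial gains $e$ variables and one factor $G$ disappears. In the other terms, it gains $e+1$ variables and the number of factors $G$ is unchanged. Thus every nonzero term has the same value of $|S|+|U|-j$ and a smaller $U$. This proves~\eqref{eq-claim}.

Finally, let $\Omega$ be the set of all $bk$ points. The $b$ copies of $\sigma$ contribute $\Delta_\Omega\kappa^{-b}$ to $\det(I-X)$. The remaining factor is $f$ evaluated at $\kappa$ and at $x_g=\sum_{a:g_a=g}x_a$. Since $f\succeq0$ is homogeneous of degree $b$, this factor equals $\sum_Sc_Sx^S\kappa^{b-|S|}$ with $c_S\ge0$. Hence
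\[
\det(I-X)=\sum_Sc_S\,x^S\Delta_\Omega\Bigl(\sum_hG_h\Bigr)^{|S|}.
\]
Substitute this into~\eqref{eq-muL}. Each term has the form in~\eqref{eq-claim} with $j=m+|S|$, and $|S|+|\Omega|-j=bk-m=\ell$. Therefore $\mu(h)\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-pad}}

\begin{proof}
The traces of $\sigma$ are integers. If $\Gamma$ has a non-real trace, so does every $\Gamma^{[N]}$, and Corollary~\ref{co-lower} applies.

Suppose that the traces are real. By Lemma~\ref{le-one}, the one-node polynomial $fR^{N_0}$ of $\Gamma^{[N_0]}$ has nonnegative coefficients for some $N_0$. Let $b$ be the dimension of $\Gamma^{[N_0]}$. Applying Lemma~\ref{le-all} to this group shows that $\Gamma^{[N_0+b]}$ is forest-positive. Each further copy of $\sigma$ multiplies $Z$ by $Z_\sigma$, and $Z_\sigma\succeq0$ by Proposition~\ref{pr-pos}(a). Hence $\Gamma^{[N]}$ is forest-positive for every $N\ge N_0+b$.
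\end{proof}

\end{document}
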